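# Convex domination of correlated errors by independent errors in high-dimensional linear models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that a stationary error process with a finite dependence-adjusted norm, of moment order $q>2$ and decay exponent $\alpha>0$, is dominated in the convex order by an i.i.d. sequence. Equivalently, every sample from the process is a conditional expectation of an i.i.d. sample. The dominating variables can be given $r$ finite moments whenever $r\le q$ and $r<2+2\alpha q$, and the exponent $\min(q,2+2\alpha q)$ cannot be increased. As a consequence, results for independent errors transfer to dependent errors without being proved again. This applies to probabilities of convex sets, to the prediction risk of least squares with a convex penalty, and to sign recovery by the Lasso, with no condition on the design. If $\alpha>1/2-1/q$, then for every design and every norm penalty the worst-case risks under dependent and independent errors agree up to a constant factor in the noise level. If $\alpha<1/2-1/q$, they can differ by a power of the sample size.

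**Keywords and phrases:** Convex order, dependence-adjusted norm, functional dependence measure, Lasso, Nagaev inequality, prediction risk, support recovery.

## 1. Introduction

Penalized least squares is the standard method for fitting the linear model

$$y_i=\mathbf x_i^\top\boldsymbol\beta+e_i,\quad 1\le i\le n, \tag{1.1}$$

or $Y=X\boldsymbol\beta+e$, when the dimension $p$ of $\boldsymbol\beta$ is large. Examples are the Lasso [24], its group and nuclear norm variants, trend filtering and shape-restricted regression. For independent and identically distributed (i.i.d.) errors there is a large theory of these estimators. Much of it uses symmetrization, contraction or concentration in product spaces.

These tools are not available when the errors form a time series, and results have been recovered one at a time. Basu and Michailidis [1] treated Gaussian processes, and Wong, Li and Tewari [26] treated mixing processes. Wu and Wu [28] introduced the dependence-adjusted norm, proved a Nagaev inequality for weighted sums, extending [19], and derived bounds for the Lasso from it. Zhang and Wu [31] gave a version for maxima of many sums, and Jirak and Wu [12] gave a maximal version that keeps track of the positions of the weights. See [6] for applications to inference.

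We use the framework of [27, 28]. Throughout,

$$e_i=g(\ldots,\varepsilon_{i-1},\varepsilon_i),\qquad \mathbb E e_i=0, \tag{1.2}$$

with i.i.d. innovations $\varepsilon_i$. Let $e_i^*$ be obtained from $e_i$ by replacing $\varepsilon_0$ with an independent copy. The functional dependence measure and the dependence-adjusted norm are

$$\delta_{i,q}=\|e_i-e_i^*\|_q,\qquad \|e.\|_{q,\alpha}=\sup_{m\ge0}(m+1)^\alpha\sum_{i\ge m}\delta_{i,q}. \tag{1.3}$$

Theorem 2 of [28] states that, for $q>2$, $\alpha>0$ and all weights with $|a|_2^2=n$,

$$\mathbb P(|a^\top e|\ge x)\le C_1\frac{\varpi_n|a|_q^q\|e.\|_{q,\alpha}^q}{x^q}+C_2\exp\Big(-\frac{C_3x^2}{n\|e.\|_{2,\alpha}^2}\Big). \tag{1.4}$$

Here $\varpi_n=1$ if $\alpha>1/2-1/q$, and $\varpi_n=n^{q/2-1-\alpha q}$ if $\alpha<1/2-1/q$.

In the first case every linear function of $e$ obeys the bound that holds for independent errors. We ask whether the whole vector $e$ is less dispersed than an i.i.d. vector, and what the dependence costs in the second case.

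For integrable random vectors write $Z\preceq W$ if $\mathbb EF(Z)\le\mathbb EF(W)$ for every real convex function $F$. By Strassen's theorem [23], this holds exactly when $Z=\mathbb E(W\mid Z)$ under some coupling. We call a centered i.i.d. sequence $\xi$ an *i.i.d. majorant* of $e$ if $(e_1,\ldots,e_n)\preceq(\xi_1,\ldots,\xi_n)$ for all $n$, and we use the same term for finite vectors. We obtain three results.

(i) If $\|e.\|_{q,\alpha}<\infty$, then $e$ has an i.i.d. majorant with $\|\xi_1\|_r\le C\|e.\|_{q,\alpha}$, provided that

$$2<r\le q\quad\text{and}\quad r<2+2\alpha q. \tag{1.5}$$

(ii) This is false for every $r>\min(q,2+2\alpha q)$. So dependence costs no moments when $\alpha>1/2-1/q$. Below that threshold it lowers the moment exponent from $q$ to $2+2\alpha q$. We do not settle the boundary case $r=2+2\alpha q\le q$.

(iii) Bounds on the risk of convex penalized least squares, and on the probability that the Lasso misses the sign pattern, pass from i.i.d. errors to $e$. It does not matter how the i.i.d. bound was proved.

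Convex domination by independent variables is classical for sampling without replacement [11] and for negatively associated variables [22]. Finitely dependent Bernoulli fields were compared with product measures, in the stochastic order, in [17]. The closest result is that of van Handel [25], who builds on [18] to show that a sub-Gaussian vector is dominated by a multiple of a standard Gaussian vector. We use his theorem. Beyond the sub-Gaussian class, however, bounds on linear functions do not yield a majorant; see Remark 2, and [14] for related obstructions. We know of no earlier comparison of this kind under the dependence-adjusted norm.

Section 2 constructs the majorant, proves sharpness and derives tail bounds. Section 3 treats penalized least squares.

We write $|x|_r$ for the $\ell_r$ norm of a vector, $|X|_\infty$ for the largest absolute entry of a matrix, and $\|W\|_r=(\mathbb E|W|^r)^{1/r}$. Constants $C$ may change from line to line. Unless stated otherwise they depend only on $q$, $\alpha$ and $r$.

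## 2. Convex comparison under dependence

Following [10], we call $V_1,\ldots,V_N$ a *read-$m$ family* if they are functions of independent inputs and each input enters at most $m$ of them. The construction uses two known results. The first is Finner's inequality [8]: a nonnegative read-$m$ family satisfies

$$\mathbb E\prod_iV_i\le\prod_i(\mathbb EV_i^m)^{1/m}. \tag{2.1}$$

The second is Theorem 1.1 of [25]. It gives an absolute constant $C$ such that, for a standard Gaussian vector $\mathbf g$,

$$\mathbb Ee^{a^\top Z}\le e^{v^2|a|_2^2}\ \text{ for all }a\quad\Longrightarrow\quad Z\preceq Cv\,\mathbf g. \tag{2.2}$$

### 2.1. Elementary comparisons

A *test function* is a convex $F:\mathbb R^N\to[0,\infty)$ with $F(0)=0$. It satisfies $F(cx)\ge cF(x)$ for $c\ge1$. To compare centered vectors it is enough to use test functions, since we may subtract a supporting affine function at $0$.

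**Lemma 1.** *All random vectors below are centered.*

*(a) $\mathbb E(Z\mid\mathcal G)\preceq Z$ for every $\sigma$-field $\mathcal G$.*

*(b) If $Z_k\preceq W_k$, the $Z_k$ are independent and the $W_k$ are independent, then $(Z_1,\ldots,Z_N)\preceq(W_1,\ldots,W_N)$.*

*(c) Let $Z^{(k)}$ have any joint law, and let $\xi^{(k)}$ be i.i.d. majorants of them, taken independent over $k$. If $c_k>0$ and $\sum_kc_k\le1$, then $\sum_k\xi^{(k)}/c_k$ is an i.i.d. majorant of $\sum_kZ^{(k)}$, provided both series converge in $\mathcal L^1$.*

*(d) $Z\preceq2\varsigma Z$, where $\varsigma$ is one independent uniform sign.*

*Proof.* Part (a) is Jensen's inequality. For (b), replace one block at a time. For (c), convexity and (a) give

$$\mathbb EF\Big(\sum_{k\le N}Z^{(k)}\Big)\le\sum_{k\le N}c_k\mathbb EF(\xi^{(k)}/c_k)\le\mathbb EF\Big(\sum_k\xi^{(k)}/c_k\Big),$$

and we apply Fatou's lemma along an almost surely convergent subsequence. For (d), $\mathbb EF(Z)\le2\mathbb EF(\varsigma Z)\le\mathbb EF(2\varsigma Z)$. □

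By (b) and (d), a majorant can be made symmetric at the cost of a factor $2$. For a sum of $N$ vectors we use (c) with $c_k=1/N$ unless other weights are specified.

The next lemma replaces a cluster of large values by a single larger one. It is a form of the comparison between disjointly supported and independent variables in [13].

**Lemma 2.** *Let $Z\in\mathbb R^N$ be centered. Suppose that $|Z_i|\le P_iH_i$, where the nonnegative pairs $(P_i,H_i)$ are identically distributed, $\mathbb E(P_1H_1)<\infty$ and $\sum_iP_i\le1$. Then $Z$ has an i.i.d. majorant with $\mathbb E|\xi_1|^r\le8^r\mathbb E(P_1H_1^r)$ for all $r\ge1$. In particular, if $|Z_i|\le U_i$ with identically distributed integrable $U_i$, one can have*

$$\|\xi_1\|_r\le8N^{1-1/r}\|U_1\|_r. \tag{2.3}$$

*Proof.* Let the $\xi_i$ be i.i.d. and symmetric, with $\mathbb E\phi(|\xi_i|)=\frac12\mathbb E[P_1\phi(8H_1)]$ for every $\phi\ge0$ with $\phi(0)=0$. The vector $Z$ is a convex combination of $0$ and the points $\operatorname{sign}(Z_i)H_i\mathbf u_i$, where $\mathbf u_i$ is the $i$th coordinate vector. The weight of the $i$th point is at most $P_i$. Hence, for a test function $F$,

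$$\mathbb EF(Z)\le\sum_i\mathbb E\{P_i[F(H_i\mathbf u_i)+F(-H_i\mathbf u_i)]\}.$$

We have $\sum_i\mathbb P(\xi_i\ne0)\le1/2$. Restricting to the event that exactly one $\xi_i$ is nonzero gives

$$\mathbb EF(\xi)\ge\frac12\sum_i\mathbb EF(\xi_i\mathbf u_i)=\frac18\sum_i\mathbb E\{P_i[F(8H_i\mathbf u_i)+F(-8H_i\mathbf u_i)]\}\ge\mathbb EF(Z).$$

For (2.3) take $P_i=1/N$ and $H_i=NU_i$. □

### 2.2. Comparison for processes with few lags

The norm (1.3) allows a few remote lags to be influential. We therefore need a bound that depends on the number of lags in use, and only logarithmically on their positions.

**Theorem 1.** *Let $M\ge2$, $m\ge1$, and let $A\subset\{0,\ldots,M-1\}$ have at most $m$ elements. Let $Y_i=f(\varepsilon_{i-l},\,l\in A)$ be centered and in $\mathcal L^q$, $q>2$. Then $(Y_i)$ has an i.i.d. majorant such that, for all $2\le r\le q$,*

$$\|\xi_1\|_r\le C_q(\log M)^4m^{1-1/r}\|Y_0\|_r. \tag{2.4}$$

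The main step concerns bounded variables. We encode them in sparse coin tosses and correct the bias of each toss by the current posterior mean, so that the tosses are exactly i.i.d. A coordinate is skipped if the earlier tosses predict it too well. An information inequality shows that at most half of the mass is skipped, and we then repeat the procedure. Reduction by a fixed fraction in successive rounds is familiar from work on thresholds [9].

**Lemma 3.** *Let $V_1,\ldots,V_M\in[0,1]$ be a read-$m$ family with $\mathbb EV_i\le\pi$, where $M\ge2$ and $1/M\le\pi\le1$. Then $V-\mathbb EV$ has an i.i.d. majorant such that, for all $2\le r\le q$,*

$$\|\xi_1\|_r\le C_q(\log M)^2m^{1-1/r}\pi^{1/r}.$$

*Proof.* Put $\Lambda=2+\log M$, $H=8m\Lambda$ and $\kappa=4\pi/H\le1/4$.

*Step 1: one round.* Let $w$ be a function of $V$ with $0\le w_i\le V_i$. Generate $B_1,\ldots,B_M\in\{0,1\}$ successively. Set

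$$\bar w_i=\mathbb E(w_i\mid B_1,\ldots,B_{i-1}),\qquad D_i=\mathbf 1\{\bar w_i>4\pi\},$$

and let

$$\mathbb P(B_i=1\mid V,B_1,\ldots,B_{i-1})=\kappa_i:=\kappa+(1-D_i)(w_i-\bar w_i)/H. \tag{2.5}$$

Then $0\le\kappa_i\le\kappa+1/H\le1$ and $\mathbb E(\kappa_i\mid B_1,\ldots,B_{i-1})=\kappa$. So the $B_i$ are i.i.d. Bernoulli$(\kappa)$. Define three functions of $V$ by

$$Z_i=H\,\mathbb E(B_i-\kappa\mid V),\quad \rho_i=\mathbb E[(1-D_i)\bar w_i\mid V],\quad w_i'=w_i\,\mathbb E(D_i\mid V).$$

By (2.5) and Lemma 1(a),

$$w=Z+\rho+w',\qquad Z\preceq H(B-\kappa),\qquad 0\le\rho_i\le4\pi,\qquad 0\le w'_i\le w_i. \tag{2.6}$$

*Step 2: the skipped mass.* We claim that

$$\mathbb E|w'|_1\le\tfrac12\mathbb E|w|_1. \tag{2.7}$$

Let $d(u)$ be the relative entropy of Bernoulli$(u)$ with respect to Bernoulli$(\kappa)$. It is convex, with $d(\kappa)=0$, $d(0)\le2\kappa$ and

$$d(\kappa+1/H)\le H^{-1}(1+4\pi)\log\big(1+1/(4\pi)\big)\le\Lambda/H.$$

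Thus $d(u)\le\Lambda|u-\kappa|$ on $[0,\kappa+1/H]$. The mutual information between $V$ and $B$ therefore satisfies

$$I=\sum_i\mathbb E\,d(\kappa_i)\le\frac{2\Lambda}{H}\mathbb E|w|_1=\frac{\mathbb E|w|_1}{4m}. \tag{2.8}$$

Let $\psi(V,B)=m^{-1}\sum_iD_i(V_i-2\pi)$, and recall that the $D_i$ are functions of $B$. We have $\mathbb Ee^{V_i}\le e^{2\pi}$. By (2.1), $e^\psi$ has expectation at most $1$ under the product of the laws of $V$ and $B$. The variational inequality for relative entropy then gives $\mathbb E\psi\le I$ under their joint law. On the other hand,

$$\mathbb E(D_iV_i)\ge\mathbb E(D_iw_i)=\mathbb Ew_i',\qquad \mathbb Ew_i'=\mathbb E(D_i\bar w_i)\ge4\pi\,\mathbb ED_i.$$

Hence $\mathbb E\psi\ge\mathbb E|w'|_1/(2m)$, and (2.7) follows from (2.8).

*Step 3: iteration.* Start from $w=V$ and perform $T=\lceil(q+1)\log_2M\rceil$ rounds, each applied to the vector $w'$ left by the previous one. From now on $Z$ and $\rho$ denote the sums over all rounds, and $w$ denotes what is left at the end. By (2.6), (2.7) and convexity,

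$$V=Z+\rho+w,\quad Z\preceq TH(B-\kappa),\quad 0\le\rho_i\le4\pi T,\quad \mathbb E|w|_1\le\pi M^{-q}.$$

Let $R=V-\mathbb EV-Z=\rho+w-\mathbb EV$, which is centered. The event $\mathcal E=\{|w|_\infty>\pi\}$ has probability at most $M^{-q}$. We have $|R|_\infty\le5T$ always, and $|R|_\infty\le5\pi T$ outside $\mathcal E$. By Lemma 1(d),

$$R\preceq2R'+2R'',\qquad R'=\varsigma R\mathbf 1_{\mathcal E^c},\quad R''=\varsigma R\mathbf 1_{\mathcal E}.$$

By (2.3), $R''$ has an i.i.d. majorant whose $\mathcal L^r$ norm is at most $40TM^{1-1/r-q/r}\le40T\pi^{1/r}$.

*Step 4: $R'$ is sub-Gaussian.* Suppose first that $|a|_\infty\le1/(2TH)$. Use (2.1), the majorant of $Z$, and the bound $e^u\le1+u+u^2$ for $|u|\le1$. They give

$$\mathbb Ee^{2a^\top(V-\mathbb EV)}\le e^{4m\pi|a|_2^2},\qquad \mathbb Ee^{-2a^\top Z}\le e^{16T^2H\pi|a|_2^2}.$$

Put $v^2=10T^2H\pi$. The Cauchy–Schwarz inequality, applied to $a$ and to $-a$, yields

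$$\mathbb Ee^{a^\top R'}\le\mathbb E\cosh(a^\top R)\le e^{v^2|a|_2^2}.$$

For general $a$, let $a''$ consist of the coordinates that exceed $1/(2TH)$ in absolute value. Then

$$|a''^\top R'|\le5\pi T|a''|_1\le v^2|a''|_2^2.$$

Applying the previous bound to $a-a''$, we obtain $\mathbb Ee^{a^\top R'}\le e^{v^2|a|_2^2}$ for all $a$. So $R'\preceq Cv\,\mathbf g$ by (2.2).

Lemma 1(c) now gives an i.i.d. majorant of $V-\mathbb EV=Z+R$ with

$$\|\xi_1\|_r\le CT\big(H\kappa^{1/r}+(H\pi)^{1/2}+\pi^{1/r}\big)\le CTH^{1-1/r}\pi^{1/r}.$$

This is the required bound. □

Very rare values will be handled by a Rosenthal-type inequality. Its proof adapts the product bound of Latała [15].

**Lemma 4.** *A read-$m$ family of identically distributed variables $U_1,\ldots,U_N\ge0$ satisfies, for $2\le r\le q$,*

$$\Big\|\sum_iU_i\Big\|_r\le C_q\big(N\,\mathbb EU_1+m^{1-1/r}N^{1/r}\|U_1\|_r\big).$$

*Proof.* Normalize the expression in parentheses to be $1$. Let $U_{(1)}\ge U_{(2)}\ge\cdots$ be the ordered values, followed by zeros. The sum of the first $m$ is at most $m^{1-1/r}|U|_r$, which has $\mathcal L^r$ norm at most $1$. The sum $W$ of the others satisfies

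$$W\le\sum_{k\ge1}mU_{(km)}\le\prod_{k\ge1}(1+mU_{(km)})\le\prod_i(1+mU_i)^{1/m}.$$

By (2.1) and the bound $(1+u)^r\le1+C_q(u+u^r)$,

$$\mathbb EW^r\le\exp\{C_qN(\mathbb EU_1+m^{r-1}\mathbb EU_1^r)\}\le e^{2C_q}.\qquad\square$$

*Proof of Theorem 1.* Divide time into consecutive blocks of length $M$. The odd blocks of $(Y_i)$ are i.i.d., and so are the even blocks. By Lemma 1(a)–(c), it suffices to treat $Y_1,\ldots,Y_M$. It also suffices to treat $U_i-\mathbb EU_i$, where $U_i$ is the positive part or the negative part of $Y_i$. These variables form a read-$m$ family.

Let $J=\lceil\log_2M\rceil$ and $b_j=\inf\{x\ge0:\mathbb P(U_0>x)\le2^{-j}\}$. Then $b_0=0$, $b_j\le2^{j/r}\|U_0\|_r$ and

$$U_i=\sum_{j=0}^{J-1}\{\min(U_i,b_{j+1})-\min(U_i,b_j)\}+(U_i-b_J)_+.$$

The $j$th summand equals $b_{j+1}V_i$, with $V_i\in[0,1]$ and $\mathbb EV_i\le2^{-j}$. Since $2^{-j}\ge1/M$, Lemma 3 applies. After centering, this summand has an i.i.d. majorant of $\mathcal L^r$ norm at most $C_q(\log M)^2m^{1-1/r}\|U_0\|_r$.

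Let $Z_i$ be the last term, centered. As $\mathbb P(U_0>b_J)\le1/M$, we have

$$\|Z_0\|_r\le2\|U_0\|_r,\qquad \mathbb E|Z_0|\le2M^{1/r-1}\|U_0\|_r.$$

Put $H_i=\sum_{|j-i|<M}|Z_j|$ and $P_i=|Z_i|/H_i$, with $0/0=0$. These pairs are identically distributed. For $1\le i\le M$,

$$\sum_{j=1}^M|Z_j|\le H_i\le W:=\sum_{j=1-M}^{2M}|Z_j|.$$

So Lemma 2 applies. By stationarity and Lemma 4,

$$\mathbb E(P_1H_1^r)=\frac1M\sum_{i=1}^M\mathbb E(|Z_i|H_i^{r-1})\le\frac{\mathbb EW^r}{M}\le C_qm^{r-1}\|U_0\|_r^r.$$

Combining the $J+1$ majorants by Lemma 1(c) costs a factor $(J+1)^2$ and proves (2.4). □

### 2.3. Comparison for nonlinear processes

We now come to the main result.

**Theorem 2.** *Assume (1.2) and $\|e.\|_{q,\alpha}<\infty$, where $q>2$ and $\alpha>0$.*

*(i) If $r$ satisfies (1.5), then $e$ has a symmetric i.i.d. majorant with*

$$\|\xi_1\|_r\le C\|e.\|_{q,\alpha}. \tag{2.9}$$

*(ii) Let $\omega_n=1$ if $\alpha>1/2-1/q$, and $\omega_n=n^{1/2-1/q-\alpha}(\log2n)^7$ otherwise. Then $(e_1,\ldots,e_n)$ has a symmetric i.i.d. majorant with*

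$$\|\xi_1\|_2\le C\|e.\|_{2,\alpha},\qquad\|\xi_1\|_q\le C\omega_n\|e.\|_{q,\alpha}. \tag{2.10}$$

*If $\alpha>1/2-1/q$, its law does not depend on $n$.*

*Proof of Theorem 2.* Write $\sigma_\nu=\|e.\|_{\nu,\alpha}$ for $\nu\in\{2,q\}$. We may assume that both are positive. For $k\ge0$ and $m=2^k$, define the increasing sets of lags

$$A_k=\{0,\ldots,m-1\}\cup\{l:\delta_{l,\nu}>\sigma_\nu m^{-1-\alpha}\text{ for }\nu=2\text{ or }\nu=q\}.$$

Since $\sum_{l\ge m}\delta_{l,\nu}\le\sigma_\nu m^{-\alpha}$,

$$\#A_k\le3m,\qquad\sum_{l\notin A_k}\delta_{l,\nu}^2\le\sigma_\nu^2m^{-1-2\alpha}.$$

Since $\delta_{l,\nu}\le\sigma_\nu(l+1)^{-\alpha}$, all lags in $A_k$ are smaller than $m^{1+1/\alpha}$. Theorem 1 can thus be used for $A_k$ with $\log M\le C(k+1)$.

Let $e_i^{(k)}=\mathbb E(e_i\mid\varepsilon_{i-l},\,l\in A_k)$, and reveal the other innovations one at a time. The martingale increment belonging to lag $l$ is a conditional expectation of the change in $e_i$ caused by resampling $\varepsilon_{i-l}$. Its $\mathcal L^\nu$ norm is therefore at most $\delta_{l,\nu}$. Burkholder's inequality [4] gives

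$$\|e_0-e_0^{(k)}\|_\nu\le C\Big(\sum_{l\notin A_k}\delta_{l,\nu}^2\Big)^{1/2}\le C\sigma_\nu2^{-k(1/2+\alpha)}. \tag{2.11}$$

The same argument with no lag retained gives $\|e_0\|_\nu\le C\sigma_\nu$. Put $Y^{(0)}=e^{(0)}$ and $Y^{(k)}=e^{(k)}-e^{(k-1)}$. Then $e=\sum_kY^{(k)}$. The process $Y^{(k)}$ is centered, uses only the lags in $A_k$, and satisfies

$$\|Y_0^{(k)}\|_\nu\le C\sigma_\nu2^{-k(1/2+\alpha)}. \tag{2.12}$$

Below we combine the scales by Lemma 1(c) with $c_k=(k+1)^{-2}/2$, and we symmetrize at the end.

(i) Let $\epsilon=(1+\alpha q-r/2)/q$, which is positive by (1.5), and let $\tau=\sigma_qm^{-1/2-\epsilon}$. Write $Y^{(k)}=Y'+Y''$, where $Y_i'$ and $Y_i''$ are the centered versions of $Y_i^{(k)}\mathbf 1\{|Y_i^{(k)}|\le\tau\}$ and $Y_i^{(k)}\mathbf 1\{|Y_i^{(k)}|>\tau\}$.

By (2.1) and Hoeffding's lemma, $\mathbb Ee^{a^\top Y'}\le\exp(3m\tau^2|a|_2^2/2)$. Hence $Y'\preceq C\sigma_q2^{-k\epsilon}\mathbf g$ by (2.2). For the other part, (2.12) gives

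$$m^{r-1}\|Y_0''\|_r^r\le2^rm^{r-1}\tau^{r-q}\|Y_0^{(k)}\|_q^q\le C\sigma_q^rm^{r/2-1-\alpha q+(q-r)\epsilon}=C\sigma_q^rm^{-r\epsilon}.$$

Apply Theorem 1 to $Y''$ and combine the two parts. Then $Y^{(k)}$ has an i.i.d. majorant of $\mathcal L^r$ norm at most $C\sigma_q(k+1)^42^{-k\epsilon}$. These bounds remain summable after division by $c_k$, which proves (2.9).

(ii) By Theorem 1 and (2.12), $Y^{(k)}$ has a single i.i.d. majorant with

$$\|\xi_1^{(k)}\|_\nu\le C\sigma_\nu(k+1)^42^{k(1/2-1/\nu-\alpha)},\qquad\nu\in\{2,q\}.$$

If $\alpha>1/2-1/q$, sum over all $k$. Otherwise sum over $k\le k_n=\lceil\log_2n\rceil$, and treat $e-e^{(k_n)}$ as one further term. By (2.3) and (2.11), its first $n$ coordinates have an i.i.d. majorant of $\mathcal L^\nu$ norm at most $C\sigma_\nu n^{1/2-1/\nu-\alpha}$. This gives (2.10). □

**Remark 1.** Under the pointwise condition $\delta_{l,q}=O(l^{-1-\alpha})$, one can use intervals of lags in (i), and (2.3) can replace Theorem 1. Under (1.3) alone, truncation at lag $m$ may leave an error of order $m^{-\alpha}$. That simpler argument then gives $r=q$ only for $\alpha>1-1/q$. □

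We next show that the moment exponent is optimal. Recall Nagaev's inequality [20]: for centered i.i.d. variables in $\mathcal L^r$, $r>2$,

$$\mathbb P(|\xi_1+\cdots+\xi_m|\ge x)\le C\frac{m\|\xi_1\|_r^r}{x^r}+2\exp\Big(-\frac{x^2}{Cm\|\xi_1\|_2^2}\Big). \tag{2.13}$$

**Theorem 3.** *Let $q>2$, $\alpha>0$ and $r>\min(q,2+2\alpha q)$. There is a process (1.2) with $\|e.\|_{q,\alpha}<\infty$ that has no i.i.d. majorant in $\mathcal L^r$.*

*Proof of Theorem 3.* If $r>q$, take i.i.d. errors in $\mathcal L^q\setminus\mathcal L^r$. Now let $r>2+2\alpha q$, and let $\gamma$ be the midpoint of $(\alpha q,\,r/2-1)$. We use the convex functions

$$F_m(z)=\big(m^{-1/2}|z_1+\cdots+z_m|-\log m\big)_+^2.$$

Integrating (2.13) shows that, uniformly over centered i.i.d. sequences with bounded $\mathcal L^r$ norm,

$$\mathbb EF_m(\xi)=O(m^{1-r/2}). \tag{2.14}$$

Let $\varepsilon_i$ encode a sequence $(\varepsilon_{i,k})_{k\ge1}$ of independent standard normal variables. For $m=2^k$, define $t=t_k>0$ by $e^{q^2t^2/2}=m^\gamma$, and set

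$$G_{i,k}=m^{-1/2}\sum_{l=0}^{m-1}\varepsilon_{i-l,k},\qquad a_k=k^{-2}t^{-1}m^{-1/2-\alpha-\gamma/q},\qquad e_i=\sum_{k\ge1}a_k\sinh(t_kG_{i,k}).$$

The ratio $t/\sqrt m$ is bounded. Resampling one innovation therefore changes $e^{\pm tG_{i,k}}$ by at most $Ctm^{-1/2}e^{qt^2/2}=Ctm^{\gamma/q-1/2}$ in $\mathcal L^q$. So the $k$th summand has $\delta_{l,q}\le Ck^{-2}m^{-1-\alpha}$ for $l<m$, and $\delta_{l,q}=0$ for $l\ge m$. Its dependence-adjusted norm is at most $Ck^{-2}$. Thus the series converges in $\mathcal L^q$ and $\|e.\|_{q,\alpha}<\infty$.

Fix $k$ and let $G=G_{m,k}$. For $1\le i\le m$ we have $\operatorname{cov}(G_{i,k},G)=i/m$, and hence

$$\mathbb E(e_i\mid G)=a_k\sinh(tGi/m)\,e^{t^2(1-i^2/m^2)/2}.$$

On the event $\{G\ge qt\}$, and for large $k$,

$$\mathbb E\Big(\sum_{i=1}^me_i\,\Big|\,G\Big)\ge a_km\int_0^1\sinh(qt^2u)\,du\ge\frac{m^{1/2+\gamma/q-\alpha}}{Ck^2t^3}\ge2\sqrt m\log m.$$

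This event has probability at least $m^{-\gamma}/(C\sqrt{\log m})$. By Jensen's inequality,

$$\mathbb EF_m(e)\ge m^{-\gamma}\quad\text{for all large }m=2^k. \tag{2.15}$$

Since $\gamma<r/2-1$, (2.14) and (2.15) exclude a majorant in $\mathcal L^r$. □

**Remark 2.** Theorem 2 is not a formal consequence of (1.4). Let $Z=n^{1/q-1/2}W\mathbf g\in\mathbb R^n$, where $W$ is independent of $\mathbf g$ and $\mathbb P(W>x)=x^{-q}$ for $x\ge1$. Then $\mathbb P(|a^\top Z|\ge x)\le C|a|_q^q/x^q$ for all $a$. Yet for fixed $c>0$, $\mathbb E(|Z|_1-2cn)_+$ has order at least $n^{2-q/2}$. For i.i.d. variables with $\|\xi_1\|_q\le c$, the same quantity is $O(n^{2-q})$ by (2.13). □

### 2.4. Tail bounds

Theorem 2 leads to a direct comparison of probabilities with one explicit distribution. Let $\eta_i$ be i.i.d. symmetric Pareto variables:

$$\mathbb P(|\eta_i|>x)=x^{-r},\qquad x\ge1. \tag{2.16}$$

**Theorem 4.** *Assume $0<\|e.\|_{q,\alpha}<\infty$ and (1.5). There is a constant $C$ such that, with $\sigma=C\|e.\|_{q,\alpha}$, every $n$ and every convex Borel set $K\subset\mathbb R^n$ satisfy*

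$$\mathbb P(e\notin K)\le52\,\mathbb P(\sigma\eta\notin K). \tag{2.17}$$

*Proof of Theorem 4.* Rescale so that the symmetric majorant in Theorem 2(i) has $\|\xi_1\|_r\le1$. Then $|\xi_1|$ is stochastically smaller than $|\eta_1|$. By symmetry and Lemma 1(b), $e\preceq\xi\preceq\eta$. It suffices to show that $\mathbb P(e\notin4K)\le52\,\mathbb P(\eta\notin K)$, and we may assume that the right side is less than $1$.

The convex set $K\cap(-K)$ then has positive volume, so its gauge $N$ is a finite seminorm. Moreover,

$$d:=\mathbb P(N(\eta)>1)\le2\mathbb P(\eta\notin K)\le1/26.$$

Put $a_i=N(\mathbf u_i)$. The inequalities of Lévy and Hoffmann-Jørgensen [16, Propositions 2.3 and 6.7] give $\mathbb P(\max_ia_i|\eta_i|>1)\le2d$ and

$$\mathbb P(N(\eta)>3t)\le4\mathbb P(N(\eta)>t)^2+\mathbb P(\max_ia_i|\eta_i|>t).$$

The first bound forces $a_i<1$ and $\sum_ia_i^r\le-\log(1-2d)\le4d$. Thus, for $t\ge1$,

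$$\mathbb P(N(\eta)>3t)\le4d\,\mathbb P(N(\eta)>t)+4d\,t^{-2}.$$

Let $Q=\mathbb E(N(\eta)-3)_+$, which is finite. Integration over $t\ge1$ gives $Q/3\le4d(2d+Q)+4d$, so $Q\le26d$. Finally,

$$\mathbb P(e\notin4K)\le\mathbb P(N(e)\ge4)\le\mathbb E(N(e)-3)_+\le Q.\qquad\square$$

Part (ii) of Theorem 2 keeps the second and the $q$th moments separate. It gives (1.4) for vector weights.

**Corollary 1.** *Let $v_1,\ldots,v_n$ belong to a space with norm $N$. Put $\Gamma=\sup_f\sum_if(v_i)^2$, where $f$ ranges over the dual unit ball. With $\xi$ and $\omega_n$ as in Theorem 2(ii), let*

$$\Psi(z)=\max_{k\le n}N\Big(\sum_{i\le k}z_iv_i\Big)-2\,\mathbb EN\Big(\sum_{i\le n}\xi_iv_i\Big).$$

*Then for all $x>0$,*

$$\mathbb P(\Psi(e)\ge x)\le C\frac{\omega_n^q\|e.\|_{q,\alpha}^q\sum_iN(v_i)^q}{x^q}+C\exp\Big(-\frac{x^2}{C\Gamma\|e.\|_{2,\alpha}^2}\Big).$$

*Proof of Corollary 1.* We may assume that $x^2\ge\Gamma\|e.\|_{2,\alpha}^2$. Since $\Psi$ is convex,

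$$\mathbb P(\Psi(e)\ge x)\le\frac2x\,\mathbb E(\Psi(\xi)-x/2)_+=\frac2x\int_{x/2}^\infty\mathbb P(\Psi(\xi)\ge t)\,dt.$$

The Fuk–Nagaev inequality of Einmahl and Li [7, Section 3] bounds the integrand by

$$\exp\{-t^2/(3\Gamma\|\xi_1\|_2^2)\}+Ct^{-q}\|\xi_1\|_q^q\sum_iN(v_i)^q.$$

Integrate and use (2.10). □

For scalar weights this recovers (1.4) when $\alpha>1/2-1/q$, and recovers it up to a power of $\log n$ otherwise. For $v_i=\mathbf x_i$ and the maximum norm, the polynomial term involves $\sum_i\max_j|x_{ij}|^q$ in place of $\sum_{i,j}|x_{ij}|^q$. An improvement of this type appears in Theorem 8 of [28] for i.i.d. errors only.

## 3. Penalized least squares estimators with deterministic design

Let $X$ be any $n\times p$ matrix and let $h:\mathbb R^p\to[0,\infty]$ be convex, with $h(\boldsymbol\beta)<\infty$. Consider

$$\hat{\boldsymbol\beta}\in\arg\min_b\Big\{\tfrac12|Y-Xb|_2^2+h(b)\Big\}. \tag{3.1}$$

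We assume that the minimum is attained for every $Y$ and every positive multiple of $h$. The fitted vector $X\hat{\boldsymbol\beta}$ is then unique. A random design that is independent of $e$ is covered by conditioning on it.

### 3.1. Prediction risk

Let $R_e(\boldsymbol\beta)=\mathbb E|X(\hat{\boldsymbol\beta}-\boldsymbol\beta)|_2^2$. Let $R_e(\boldsymbol\beta;t)$ be the same risk when the errors are $te$ and the penalty is $th$. The loss need not be a convex function of the errors, but its integral over the noise level is convex.

Call $h$ homogeneous if $h(cb)=ch(b)$ for all $c>0$. Seminorm penalties and cone constraints have this property. Let $\mathcal B\subset\{h<\infty\}$ be closed under multiplication by positive numbers, as are the sets of $s$-sparse vectors and of matrices of a given rank. Define

$$\mathcal R_{\rm dep}(\sigma)=\sup_{\|e.\|_{q,\alpha}\le\sigma}\ \sup_{\boldsymbol\beta\in\mathcal B}R_e(\boldsymbol\beta),\qquad\mathcal R_{\rm iid}(\sigma)=\sup_{\|\xi_1\|_q\le\sigma}\ \sup_{\boldsymbol\beta\in\mathcal B}R_\xi(\boldsymbol\beta),$$

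where $e$ ranges over processes (1.2) and $\xi$ over centered i.i.d. sequences.

**Theorem 5.** *(i) If $\xi$ is an i.i.d. majorant of $e$, in particular one given by Theorem 2, then*

$$R_e(\boldsymbol\beta)\le\int_0^1t^{-2}R_\xi(\boldsymbol\beta;t)\,dt. \tag{3.2}$$

*If $h$ is homogeneous, the right side equals $\int_0^1R_\xi(\boldsymbol\beta/t)\,dt$, and so $\sup_{\mathcal B}R_e\le\sup_{\mathcal B}R_\xi$.*

*(ii) If $q>2$, $\alpha>1/2-1/q$ and $h$ is homogeneous, then*

$$\mathcal R_{\rm iid}(\sigma/2)\le\mathcal R_{\rm dep}(\sigma)\le\mathcal R_{\rm iid}(C\sigma), \tag{3.3}$$

*where $C$ depends only on $q$ and $\alpha$.*

*(iii) Let $q>2$, $\alpha>0$ and $r>2+2\alpha q$. There are a process with $\|e.\|_{q,\alpha}<\infty$, a number $c>0$ and a sequence of Lasso problems with $X^\top X=nI_p$ and $n\to\infty$ for which the following holds. The worst risk over vectors with at most one nonzero entry is at least $n^c$ under $e$. It is $O(\log^2n)$ uniformly over centered i.i.d. errors with bounded $\mathcal L^r$ norm. In particular, the upper bound in (3.3) fails for every $C$ when $\alpha<1/2-1/q$.*

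*Proof of Theorem 5.* (i) Let $\bar h$ be the lower semicontinuous hull of the convex function $\mu\mapsto\inf\{h(b):Xb=\mu\}$. Define

$$\Phi_t(z)=\max_{v\in\mathbb R^n}\Big\{z^\top v-\bar h(X\boldsymbol\beta+v)+\bar h(X\boldsymbol\beta)-\frac{|v|_2^2}{2t}\Big\}.$$

The maximizer $v_t(z)$ equals $X(\hat{\boldsymbol\beta}-\boldsymbol\beta)$ for the data $X\boldsymbol\beta+tz$ and the penalty $th$. The function $\Phi_t$ is finite and convex in $z$. The objective is strongly concave in $v$ and vanishes at $v=0$, so $|v_1(z)|_2^2\le2\Phi_1(z)$.

As a function of $1/t$, $\Phi_t(z)$ is convex with subgradient $-|v_t(z)|_2^2/2$. Also $\Phi_t(z)\to0$ as $t\downarrow0$, because the Moreau envelopes of a proper closed convex function converge to it pointwise [21, Theorem 1.25]. Therefore

$$2\Phi_1(z)=\int_0^1t^{-2}|v_t(z)|_2^2\,dt. \tag{3.4}$$

Now (3.2) follows from $R_e(\boldsymbol\beta)\le2\mathbb E\Phi_1(e)\le2\mathbb E\Phi_1(\xi)$. If $h$ is homogeneous, the substitution $b=tb'$ in the criterion gives $R_\xi(\boldsymbol\beta;t)=t^2R_\xi(\boldsymbol\beta/t)$.

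(ii) The upper bound follows from (i) and Theorem 2 with $r=q$. The lower bound holds because an i.i.d. sequence has $\|\xi.\|_{q,\alpha}\le2\|\xi_1\|_q$.

(iii) Take the process and the exponent $\gamma$ that satisfy (2.15). Let $m=2^k$, $p=\lceil m^{r/2-1}\rceil$ and $n=pm$. Let the $j$th column of $X$ equal $\sqrt p$ on the $j$th block of $m$ consecutive indices and zero elsewhere. Take $h(b)=\sqrt n\,(\log m)|b|_1$.

The Lasso then soft-thresholds the standardized block sums at level $\log m$. Each zero coordinate of $\boldsymbol\beta$ contributes exactly $\mathbb EF_m$ to the risk. Under i.i.d. errors, a nonzero coordinate contributes at most $2\|\xi_1\|_2^2+2\log^2m$. By (2.14), the i.i.d. risk is $O(\log^2n)$. By (2.15), $R_e(0)\ge m^{r/2-1-\gamma}$, which is at least a positive power of $n$. For the last assertion take $r=q$. □

**Remark 3.** Identity (3.4) is a standard property of the Moreau envelope. Related variational descriptions of the least squares error appear in [5, 2], and an area identity of this kind is used for Gaussian processes in [29]. □

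**Example 1** (Monotone trend). For i.i.d. errors of variance $\sigma^2$, isotonic regression has risk at most $C(\sigma^{4/3}V^{2/3}n^{1/3}+\sigma^2\log2n)$, where $V$ is the range of the trend [30]. Replacing $\boldsymbol\beta$ by $\boldsymbol\beta/t$ multiplies the first term by $t^{-2/3}$, which is integrable. By Theorem 5(i), the same bound holds with $\sigma=\|e.\|_{q,\alpha}$, for all $q>2$ and $\alpha>0$. □

**Example 2** (Dimension of the Lasso). Let the columns of $X$ have squared length $n$, and assume (1.5). Conditioning on the absolute values of the symmetric majorant gives

$$\mathbb E|X^\top e|_\infty\le\sqrt{2\log2p}\ \mathbb E\max_j\Big(\sum_ix_{ij}^2\xi_i^2\Big)^{1/2}\le C\|e.\|_{q,\alpha}\sqrt{n\log2p}\ \min(|X|_\infty,n^{1/r}).$$

Let $h(b)=\lambda|b|_1$, with $\lambda$ equal to $2B$ times the right side. Then $2|X^\top e|_\infty\le\lambda$ with probability at least $1-1/B$. Suppose that $\boldsymbol\beta$ is $s$-sparse, and let $\kappa(s,3)$ be the restricted eigenvalue of [3]. On this event, the deterministic argument in the proof of [28, Theorem 5] gives

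$$|X(\hat{\boldsymbol\beta}-\boldsymbol\beta)|_2^2/n\le16s\lambda^2/(n\kappa(s,3))^2.$$

If $s$ and $1/\kappa(s,3)$ are bounded, $\log p=o(n^{1-2/r})$ therefore suffices for consistency. For bounded designs, $\log p=o(n)$ suffices. The bound in [28] requires $p$ to be polynomial in $n$. □

### 3.2. Sign recovery

For the Lasso with $h(b)=\lambda|b|_1$, let $\Pi_e(\boldsymbol\beta,\lambda)$ be the probability that no minimizer in (3.1) has the sign pattern of $\boldsymbol\beta$.

**Theorem 6.** *Under the assumptions of Theorem 4, and with the same $\sigma$ and $\eta$, all $X$, $\boldsymbol\beta$ and $\lambda>0$ satisfy*

$$\Pi_e(\boldsymbol\beta,\lambda)\le52\,\Pi_{\sigma\eta}(\boldsymbol\beta,\lambda).$$

*Proof of Theorem 6.* Let $S$ be the subdifferential of $|\cdot|_1$ at $\boldsymbol\beta$. It is a polytope that depends only on $\operatorname{sign}(\boldsymbol\beta)$. By the optimality conditions, recovery succeeds exactly when the error vector lies in

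$$K=\{z:\ X^\top(X\boldsymbol\beta+z-Xb)\in\lambda S\text{ for some }b\text{ with }\operatorname{sign}(b)=\operatorname{sign}(\boldsymbol\beta)\}.$$

This is the projection of a set defined by finitely many linear equations and inequalities. It is therefore convex and Borel, and Theorem 4 applies. □

Thus, whenever the Lasso is sign consistent under the i.i.d. Pareto errors $\sigma\eta$, it is sign consistent under $e$, with the same design, signal and tuning parameter. The comparison itself needs neither the irrepresentable condition of [32] nor a bound on the dimension. When $\alpha>1/2-1/q$, the Pareto index can be taken equal to $q$.
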